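# Hybrid versus pure dividend strategies in the dual model: a sharp bound on the gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pérez and Yamazaki [10] solved the dividend problem in which payments can be made at Poisson times and, at a different proportional cost, at any time. For a spectrally positive Lévy surplus with finite positive mean, they showed that an intermediate range of costs calls for both kinds of payment. We ask how much is gained by using both. In their model, we prove that the optimal value never exceeds $\gamma^*\approx1.331$ times the value of the better pure strategy. The constant is determined by a maximization in one variable. It is the best possible and is approached by Brownian motion. Since $\gamma^*<4/3$, a single barrier and a single kind of payment always secure more than three quarters of the optimum. We also find the sharp constants relating the two pure values to each other.

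AMS 2020 Subject Classifications: 60G51, 93E20, 91G05, 60E15

## 1. Introduction

In de Finetti's problem, a company maximizes the expected net present value (NPV) of the dividends it pays before ruin. In the dual model, its surplus is a spectrally positive Lévy process. A barrier strategy is then optimal when payments are allowed at all times [4], and a periodic barrier strategy is optimal when they are allowed only at Poisson times [9].

Avanzi, Tu and Wong [2] allowed both kinds of payment, with different proportional costs, for Brownian motion. Pérez and Yamazaki [10] solved the same problem in the dual model. Let $q$ be the discount rate and $r$ the Poisson rate, and let $\beta$ be the net value of a continuous dividend relative to a periodic one. They showed that a *hybrid* strategy with two barriers is optimal when $r/(q+r)<\beta<1$, and that a *pure* strategy is optimal otherwise.

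In this paper, we ask how much the hybrid strategy can improve on the better of the two pure ones. Write $v$, $v_p$ and $v_c$ for the unrestricted, pure periodic and pure continuous values. Our objective is to show that, in the model of [10],
$$
\sup\frac{v(x)}{\max\{v_p(x),v_c(x)\}}=\gamma^*:=1+\max_{0<\lambda<1}g(\lambda),\tag{1.1}
$$
where $g=g(\lambda)$ is the positive root of
$$
g\,(1+g-\lambda^2)^{\lambda}=\big(1-\lambda^{2\lambda/(1+\lambda)}\big)^{1+\lambda}.\tag{1.2}
$$
The supremum is over all $q,r,\beta,x>0$ and all spectrally positive Lévy processes with finite positive mean. We prove that $1.33<\gamma^*<4/3$.

The proof has three steps.

1. We rewrite the value function of [10] as a mixture over a random barrier. By convexity, the comparison with the pure values then leads to mixtures of two barriers.
2. We prove that, in suitable coordinates, the scale function of the surplus crosses each Brownian scale function at most once. This replaces the Lévy measure by one real parameter.
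3. We solve the resulting finite-dimensional problem. Its first-order conditions cannot hold at an interior maximum, and the boundary case is Brownian motion.

Related work has added fixed costs in the Brownian model [1] and has combined singular with absolutely continuous dividends [3]. These papers, like [2, 10], determine the form of the optimal strategy. Keppo, Reppen and Soner [7] computed numerically the loss caused by infrequent payments. We know of no earlier model-free bound on the ratio in (1.1) other than the elementary bound 2. We show that 2 cannot be improved if downward jumps and a negative mean are allowed.

Two classical ideas enter the second step. The supremum of a Lévy process at an exponential time is "new worse than used"; see Brown [5] for this property of geometric sums. The use of a single sign change to compare integrals is as in Karlin and Novikoff [6].

Section 2 formulates the problem, and Sections 3, 4 and 5 carry out the three steps. Section 6 proves the main results. Section 7 treats downward jumps, and Section 8 gives numerical values. Two computational proofs are in the appendices.

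## 2. Problem formulation

### 2.1. Spectrally positive Lévy processes

Except in Section 7, $X$ is a Lévy process with no negative jumps that is not a subordinator. We write $\mathbb E_x$ when $X(0)=x$, and $\mathbb E=\mathbb E_0$. Let $\psi(s):=\log\mathbb E[e^{-sX(1)}]$, and let $\Phi(q)$ be the positive root of $\psi=q$. As in [10], we assume
$$
\mu:=\mathbb E[X(1)]\in(0,\infty).
$$

### 2.2. Problem

Fix $q,r,\beta>0$. A strategy is a pair $(L_c,L_p)$ of nondecreasing, right-continuous, adapted processes. The process $L_p$ increases only at the arrival times of an independent Poisson process of rate $r$. No payment may exceed the available surplus. With $\tau:=\inf\{t>0:X(t)-L_c(t)-L_p(t)<0\}$, the value function is
$$
v(x):=\sup_{(L_c,L_p)}\mathbb E_x\int_{[0,\tau]}e^{-qt}\big(\beta\,\mathrm dL_c(t)+\mathrm dL_p(t)\big).
$$
Let $v_p$ and $v_c$ be the suprema under the restrictions $L_c\equiv0$ and $L_p\equiv0$, respectively. Then $v_c=\beta V$, where $V$ is the classical de Finetti value. We put
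$$
\mathcal R(x):=\frac{v(x)}{v_p(x)\vee v_c(x)}\quad(x>0),\qquad p:=q+r,\qquad \rho:=\frac rp,\qquad\alpha:=\frac{\beta-\rho}{1-\rho}.
$$

### 2.3. The constant $\gamma^*$

For $0<\lambda<1$, let
$$
\varphi(\lambda):=\frac{2\lambda}{1+\lambda}\log\frac1\lambda,\qquad D(\lambda):=1-e^{-\varphi(\lambda)}.
$$
The right side of (1.2) is $D^{1+\lambda}$. Hence $g$ is continuous and $0<g<D$. Since $D$ vanishes at both endpoints, the maximum in (1.1) is attained. Let $w=0.278464\ldots$ be the root of $we^{1+w}=1$, and fix
$$
\kappa:=0.4925,\qquad\text{so that}\qquad \kappa/(1+\kappa)<0.33 .
$$
The following estimates are proved in Appendix A.

**Lemma 2.1.**

1. *We have $\max\varphi=\varphi(w)=2w<0.557$, $e^{2w}<1.7454$ and $\max D<0.4271$. Moreover, $D<0.33$ on $[0.6,1)$, and $D(\lambda)\le0.309+0.551\lambda$ on $(0,1)$.*
2. *We have $\lambda\big(\varphi'(\lambda)+e^{\varphi(\lambda)}\big)\le\kappa$ on $(0,1)$.*
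3. *We have $1.33<\gamma^*<4/3$.*

## 3. Hybrid barrier strategies as mixtures

### 3.1. Review of scale functions and value functions

The scale function $W^{(q)}$ vanishes on $(-\infty,0)$, is continuous on $[0,\infty)$, and has Laplace transform $1/(\psi(s)-q)$ for $s>\Phi(q)$. For $y\in\mathbb R$, let
$$
Z^{(q)}(y):=1+q\int_0^yW^{(q)}(u)\,\mathrm du,\qquad\overline Z^{(q)}(y):=\int_0^yZ^{(q)}(u)\,\mathrm du .
$$
We omit the superscript when it is $q$. Put $m:=\mu/q$ and $f:=\overline Z-m$, and let $c>0$ be the zero of $f$. We use three known results.

**(K1)** [4, Theorem 2.1]. We have $V(x)=-f(c-x)$.

**(K2)** [10, Section 8]. If $\beta\le\rho$, then $v=v_p$. If $\beta\ge1$, then $v=v_c$.

**(K3)** [10, Remark 5.2 and Sections 6.2 and 7]. If $\rho<\beta<1$, there are optimal barriers $0\le a^*<b^*$ and, with $\varepsilon:=b^*-a^*$,
$$
\begin{aligned}
v(x)=\beta m-\rho\overline Z(a^*-x)-(\beta-\rho)\Big[&\overline Z(b^*-x)+r\int_0^\varepsilon W(b^*-x-u)\overline Z^{(p)}(u)\,\mathrm du\\
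&+\frac rqZ(a^*-x)\overline Z^{(p)}(\varepsilon)\Big].
\end{aligned}\tag{3.1}
$$
For $x\ge a^*$, the first two terms in the bracket sum to $\overline Z^{(p)}(b^*-x)$. The function $v$ is concave, $v(0)=0$, and $\alpha Z^{(p)}(\varepsilon)\le1$. If $a^*>0$, then $v'(a^*)=1$.

### 3.2. The expression for $v$ as a mixture

Fix $x>0$ and define
$$
h(y):=e^{-\Phi(q)x}f(y)-f(y-x),\qquad y\ge0.
$$
By (K1), $h(c)=V(x)$. A superscript $(p)$ will mean that the discount rate $q$ is replaced by $p$.

Consider the strategy that pays the whole surplus at the first Poisson time. Let $\tau_0$ be the first passage time of $X$ below zero, so that $\mathbb E_x[e^{-p\tau_0}]=e^{-\Phi(p)x}$. Dynkin's formula gives
$$
v_p(x)\ge r\,\mathbb E_x\int_0^{\tau_0}e^{-pt}X(t)\,\mathrm dt=\rho\Big[x+\frac\mu p\big(1-e^{-\Phi(p)x}\big)\Big]=\rho h^{(p)}(0).\tag{3.2}
$$

**Proposition 3.1.** *Suppose $\rho<\beta<1$.*

1. *There is a positive measure $\nu$ on $[a^*,b^*]$, with total mass $\beta$ and $\nu\{b^*\}=\alpha$, such that*
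$$
\int\overline Z\,\mathrm d\nu=\beta m,\qquad v(x)=\int h\,\mathrm d\nu.\tag{3.3}
$$
2. *If $a^*=0$, then (3.3) also holds for $\overline Z^{(p)}$, $m^{(p)}$ and $h^{(p)}$, with $\nu=\rho\delta_0+(\beta-\rho)\delta_{b^*}$.*

*Proof.* (1) After two integrations by parts, the bracket in (3.1) becomes
$$
\frac pq\overline Z(b^*-x)-\frac rqZ^{(p)}(\varepsilon)\overline Z(a^*-x)+\frac{rp}q\int_0^\varepsilon\overline Z(b^*-x-u)W^{(p)}(u)\,\mathrm du .
$$
Since $\beta-\rho=\alpha q/p$, we get $v(x)=\beta m-\int\overline Z(y-x)\,\nu(\mathrm dy)$, where
$$
\nu(\mathrm dy):=\rho\big(1-\alpha Z^{(p)}(\varepsilon)\big)\delta_{a^*}(\mathrm dy)+\alpha rW^{(p)}(b^*-y)1_{(a^*,b^*)}(y)\,\mathrm dy+\alpha\delta_{b^*}(\mathrm dy).
$$
This measure is positive by (K3), and its mass is $\rho+\alpha(1-\rho)=\beta$. The condition $v(0)=0$ says that $\int f\,\mathrm d\nu=0$, and (3.3) follows.

(2) Here $v(0)=0$ reads $(\beta-\rho)\overline Z^{(p)}(b^*)=\beta\mu/p$. Then (3.1) becomes $v(x)=\rho x+\beta\mu/p-(\beta-\rho)\overline Z^{(p)}(b^*-x)$, which is the claim. ∎

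### 3.3. Mixtures of two barriers

Multiplying $X$ and $x$ by a constant multiplies $m$, $h$, and all barriers and values by that constant. We may therefore assume, and do from now on, that
$$
\Phi(q)=1 .
$$
Let $\overline X$ be the supremum of $X$, started at zero, up to an independent exponential time $\mathbf e_q$ of rate $q$. By [8, Theorem 8.1],
$$
F(y):=\mathbb P(\overline X>y)=Z(y)-qW(y),\qquad y\in\mathbb R .
$$
On $(0,\infty)$, $F$ is continuous and $0<F<1$. The variable $\overline X-X(\mathbf e_q)$ is exponential with rate $\Phi(q)$ [8, Section 8.1]. Hence $\mathbb E\overline X=M:=m+1$.

Put $I(y):=\int_0^yF(u)\,\mathrm du$ and $S:=M-I>0$. Integrating the formula for $F$ gives
$$
Z=1+\overline Z-I=f+S,\qquad \overline Z(y)=\int_0^ye^{y-u}(1-I(u))\,\mathrm du.\tag{3.4}
$$
In particular $f'-f=S$, and therefore
$$
h(y)=\int_0^xe^{u-x}S(y-u)\,\mathrm du.\tag{3.5}
$$
Thus $h$ is positive and strictly decreasing. We define
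$$
d:=1-\frac{h(c)}{h(0)}\in(0,1),\qquad b:=\overline Z^{-1}\Big(\frac md\Big),\qquad G:=d\,\frac{h(b)}{h(c)}.\tag{3.6}
$$

**Lemma 3.1.** *Let $\nu$ be a positive measure on $[0,b^*]$ with mass $\beta$ and $\int\overline Z\,\mathrm d\nu=\beta m$. If $\nu\{b^*\}\ge\beta d$, then $\int h\,\mathrm d\nu\le(1+G)\beta h(c)$.*

*Proof.* The function $Z'/Z=1-F/Z$ is nondecreasing, so $Z$ is log-convex on $\mathbb R$. Hence $h'(y)/Z(y)=e^{-x}-Z(y-x)/Z(y)$ is nondecreasing. This means that $h$ is a convex function of $\overline Z$.

From $\beta d\,\overline Z(b^*)\le\beta m$ we get $b^*\le b$. Bounding $h$ by its chord between $0$ and $b$ gives
$$
\int h\,\mathrm d\nu\le\beta\big[(1-d)h(0)+d\,h(b)\big]=(1+G)\beta h(c).\qquad∎
$$

The next two sections bound $d$ and $G$.

## 4. Comparison with Brownian scale functions

For $\lambda>0$, consider the Brownian motion with
$$
\psi(s)-q=\frac q\lambda(s-1)(s+\lambda).\tag{4.1}
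$$
Its drift is $q(1-\lambda)/\lambda$ and its variance parameter is $2q/\lambda$. For $y\ge0$, its functions $I$, $Z$ and $\overline Z$ are
$$
I_\lambda(y)=\frac{1-e^{-\lambda y}}\lambda,\qquad Z_\lambda(y)=\frac{\lambda e^y+e^{-\lambda y}}{1+\lambda},\qquad\overline Z_\lambda(y)=\frac{\lambda(e^y-1)+I_\lambda(y)}{1+\lambda}.\tag{4.2}
$$
For $y<0$ they equal $y$, $1$ and $y$. Let $J:=I\circ\overline Z^{-1}$ and $J_\lambda:=I_\lambda\circ\overline Z_\lambda^{-1}$.

On $(0,\infty)$ we have $\partial_\lambda I_\lambda<0$, and hence $\partial_\lambda\overline Z_\lambda>0$ by (3.4). So $\partial_\lambda J_\lambda(s)<0$ for $s>0$, and $J_\lambda(s)$ decreases from $s$ to $0$ as $\lambda$ runs over $(0,\infty)$. Since $0<I(y)<y$ and $0<J(s)<s$, the equations
$$
I(y)=I_{\lambda_1(y)}(y),\qquad J(s)=J_{\lambda_2(s)}(s)\tag{4.3}
$$
define positive $C^1$ functions $\lambda_1$ and $\lambda_2$ on $(0,\infty)$.

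**Lemma 4.1.** *The functions $\lambda_1$ and $\lambda_2$ are nonincreasing and bounded below by $1/M$.*

*Proof.* (i) The strong Markov property gives $F(y+y')\ge F(y)F(y')$ for $y,y'\ge0$. So $\Lambda:=-\log F$ is subadditive. Averaging $\Lambda(y)\le\Lambda(t)+\Lambda(y-t)$ over $t\in[0,y]$ gives $y\Lambda(y)\le2\int_0^y\Lambda$. It follows that $y^{-2}\int_0^y\Lambda$ is nonincreasing.

Fix $y>0$ and put $l:=\Lambda(y)/y$. The last two facts show that $\int_0^u(\Lambda(t)-lt)\,\mathrm dt\ge0$ for all $u\le y$. Since $F$ is positive and nonincreasing, integration by parts yields
$$
\int_0^yF(t)(\Lambda(t)-lt)\,\mathrm dt\ge0 .
$$
Now $e^{-lt}\ge F(t)(1+\Lambda(t)-lt)$, so $I_l(y)\ge I(y)$. Thus $l\le\lambda_1(y)$, that is,
$$
F(y)\ge e^{-\lambda_1(y)y}=1-\lambda_1(y)I(y).\tag{4.4}
$$
Differentiating the first equation in (4.3) now gives $\lambda_1'\le0$. As $I(\infty)=M$, we also get $\lambda_1\ge1/M$.

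(ii) Let $s=\overline Z(y)$. By (i), $I\le I_{\lambda_1(y)}$ on $[0,y]$. Hence $s\ge\overline Z_{\lambda_1(y)}(y)$ by (3.4), and so $J_{\lambda_1(y)}(s)\ge I(y)=J(s)$. This proves $\lambda_2(s)\ge\lambda_1(y)\ge1/M$. By (3.4) and (4.4),
$$
J'(s)=\frac{F(y)}{1+s-J(s)}\ge\frac{1-\lambda_2(s)J(s)}{1+s-J(s)}=J_\lambda'(s)\Big|_{\lambda=\lambda_2(s)} .
$$
Differentiating the second equation in (4.3) gives $\lambda_2'\le0$. ∎

We now combine the Brownian scale functions with the constants $m$ and $M$ *of the original process*. For $\lambda\ge1/M$, let
$$
f_\lambda:=\overline Z_\lambda-m,\qquad S_\lambda:=M-I_\lambda>0 .
$$
Define $c_\lambda$, $h_\lambda$, $d_\lambda$, $b_\lambda$ and $G_\lambda$ from these as in Section 3. The identities (3.4) and (3.5) remain valid. The case $\lambda=1/M$ is the Brownian motion (4.1) itself.

**Proposition 4.1.** *There is $\lambda\ge1/M$ such that $d_\lambda=d$ and $G_\lambda\ge G$.*

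*Proof.* Let $T(s):=\overline Z(\overline Z^{-1}(s)-x)$, which is increasing in $s$. For $s=\overline Z(y)$,
$$
h(y)=e^{-x}(s-m)+m-T(s),\qquad\int_{T(s)}^s\frac{\mathrm dt}{1+t-J(t)}=x.\tag{4.5}
$$
The same formulas hold with subscript $\lambda$. Put
$$
K_\lambda(t):=\frac1{1+t-J(t)}-\frac1{1+t-J_\lambda(t)} .
$$
This vanishes for $t\le0$ and has the sign of $\lambda-\lambda_2(t)$ for $t>0$.

The integral $\int_{T(m)}^mK_\lambda$ is continuous in $\lambda$. It is nonpositive at $\lambda=1/M$, and it is positive for large $\lambda$ because $J_\lambda\to0$ on $(0,\infty)$. Choose $\lambda\ge1/M$ at which it vanishes. By Lemma 4.1, there is then $t_0\le m$ such that $K_\lambda\le0$ to the left of $t_0$ and $K_\lambda\ge0$ to its right.

We claim that $\int_{T(s)}^sK_\lambda\ge0$ for $s\ge m$. This is clear if $T(s)\ge t_0$. Otherwise the integral equals $\int_m^sK_\lambda-\int_{T(m)}^{T(s)}K_\lambda$, which is nonnegative.

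By (4.5), $T_\lambda(m)=T(m)$ and $T_\lambda(s)\le T(s)$ for $s\ge m$. Also $T_\lambda(0)=T(0)=-x$. Hence $h_\lambda(0)=h(0)$ and $h_\lambda(c_\lambda)=h(c)$, so $d_\lambda=d$. Taking $s=m/d$ gives $h_\lambda(b_\lambda)\ge h(b)$. ∎

## 5. The selection of the worst-case parameters

In Sections 5.1 and 5.2, $M>1$ is fixed and $\lambda\ge1/M$. We drop the subscript $\lambda$ from $Z$, $\overline Z$, $I$, $S$, $f$ and $c$, and put
$$
k:=\lambda M-1\ge0 .
$$

### 5.1. Dependence of the barriers on $\lambda$

If $y$ moves with $\lambda$ so that $\overline Z(y)$ stays constant, then the derivative of $\lambda y$ with respect to $\lambda$ is
$$
N(y):=y-\lambda\,\frac{\partial_\lambda\overline Z(y)}{Z(y)} .
$$
The next lemma is proved in Appendix B.

**Lemma 5.1.**

1. *We have $N(c)\le\kappa M$ and $\lambda c\le\varphi(1/M)+\kappa k$.*
2. *For $y\ge c$, we have $\displaystyle N(y)-N(c)\ge\frac34(y-c)-\frac{f(y)}{MZ(y)}$.*

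We also record what happens when $k=0$. In that case (4.2) gives
$$
f(y)=\frac{\lambda^2e^y-e^{-\lambda y}}{\lambda(1+\lambda)}\quad(y\ge0),\qquad\lambda^2e^c=e^{-\lambda c},\qquad\lambda c=\varphi(\lambda).\tag{5.1}
$$
With $D=D(\lambda)$, the equation $\overline Z(c+\Delta)=m/D$ becomes $D(e^\Delta-e^{-\lambda\Delta})=1-\lambda^2$. Comparing with (1.2), we see that its solution satisfies
$$
D(\lambda)\,e^{-\lambda\Delta}=g(\lambda).\tag{5.2}
$$

### 5.2. A problem in two variables

The dependence on $x$ will be absorbed into a parameter $\ell\in\mathbb R$. Put
$$
\zeta:=e^{\ell-\lambda c},\qquad H_0:=k+1+\ell,\qquad H_c:=k+\zeta .
$$
On the set $\mathcal D:=\{(\lambda,\ell):\lambda\ge1/M,\ H_c<H_0\}$, define
$$
\widehat d:=1-\frac{H_c}{H_0},\qquad\widehat b:=\overline Z^{-1}\Big(\frac m{\widehat d}\Big),\qquad H_b:=k+e^{\ell-\lambda\widehat b},\qquad\widehat G:=\widehat d\,\frac{H_b}{H_c}.
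$$

**Lemma 5.2.** *On $\mathcal D$, we have $\widehat d\le D(1/M)\vee0.33$ and $\widehat G\le g(1/M)\vee0.33$.*

*Proof.* We omit the hats, and write $\theta:=1-d$ and $B:=e^{\varphi(1/M)}$. By Lemma 5.1(1),
$$
1+\ell=1+\log\zeta+\lambda c\le1+\log(B\zeta)+\kappa k\le B\zeta+\kappa k.\tag{5.3}
$$
Hence
$$
\frac1\theta\le1+\kappa+(B-1-\kappa)\frac\zeta{k+\zeta}.\tag{5.4}
$$
The right side is at most $B\vee(1+\kappa)$, which proves the first claim. In particular $d<0.4271$.

If $d\ge0.33$, then (5.3) gives
$$
1+\log(B\zeta)\ge\tfrac{100}{67}\zeta+\big(\tfrac{33}{67}-\kappa\big)k .
$$
Since $\kappa<33/67$, the set $\{d\ge0.33\}$ is compact. Suppose that $\sup G>0.33$, as otherwise there is nothing to prove. Because $G<d$, the supremum is attained. We work at a maximizer.

If $k=0$, then $G=de^{-\lambda(b-c)}$ is an increasing function of $d$, and $d\le D(\lambda)$. So $G\le g(1/M)$ by (5.2). It remains to rule out $k>0$, in which case the maximizer is an interior point of $\mathcal D$.

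(i) *First-order conditions.* Put
$$
\Delta:=b-c,\qquad\eta:=e^{-\lambda\Delta},\qquad\chi:=\frac{f(b)}{Z(b)}=\frac{m\theta}{dZ(b)},\qquad\delta:=\frac{H_b+\lambda\zeta\eta\chi}{H_c}.
$$
Then $0<\chi\le\Delta$, because $Z$ is increasing, and $\delta>G/d>G$.

Let $\partial$ be either partial derivative, and let $\partial H_b$ be computed with $d$ held fixed. The derivative of $H_b$ with respect to $d$ is $\lambda\zeta\eta\chi/(d\theta)$, and $\partial d=(\theta\,\partial H_0-\partial H_c)/H_0$. The chain rule gives
$$
H_c\,\partial G=\theta(\delta-G)\,\partial H_0-\delta\,\partial H_c+d\,\partial H_b.\tag{5.5}
$$
The vector $(\partial H_0,\partial H_c,\partial H_b)$ equals $(1,\zeta,\zeta\eta)$ for $\partial_\ell$. It equals $(M,\,M-\zeta N(c),\,M-\zeta\eta N(b))$ for $\partial_\lambda$. Setting both derivatives equal to zero gives
$$
\zeta(\delta-d\eta)=\theta(\delta-G),
$$
$$
d\zeta\eta\,\big(N(b)-N(c)\big)=\theta(\delta-G)N(c)+M\big[d(1-\delta)-\theta G\big].\tag{5.6}
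$$

(ii) *We have $\ell>0$.* The linear form on the right of (5.5) vanishes at $(H_0,H_c,H_b)$ by the definitions, and at $(1,\zeta,\zeta\eta)$ by (i). It therefore vanishes at their difference $(k+\ell,k,k)$. Thus
$$
\theta(\delta-G)\,\ell=k\big[\theta G-d(1-\delta)\big]\ge k\big[G(2-d)-d\big]>0,
$$
where we used $\delta>G/d$, $G>0.33$ and $d<0.4271$. It follows that $H_c=\theta H_0\ge\theta\lambda M$.

(iii) *We have $\eta>0.655$.* Since $G>\kappa/(1+\kappa)$,
$$
\frac\zeta{k+\zeta}(1-\eta)=1-\frac Gd\le\frac{d-\kappa\theta}{(1+\kappa)d}.
$$
By (5.4) and $B<1.7454$, we have $d-\kappa\theta\le0.2529\,\theta\zeta/(k+\zeta)$. Hence
$$
1-\eta\le\frac{0.2529}{1.4925}\cdot\frac{67}{33}<0.345 .
$$
As $(e^t-1)/t$ is increasing, this gives
$$
\frac{e^{\lambda\Delta}-1}{\lambda\Delta}\le\frac{1/0.655-1}{\log(1/0.655)}<\frac54.\tag{5.7}
$$

(iv) *The contradiction.* We have $N(c)\le\kappa M$ and $\kappa(1-G)<G$. So the right side of (5.6) is at most $M(d-\kappa\theta)(1-\delta)$. Moreover,
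$$
1-\delta=\frac{\lambda\zeta\eta}{H_c}\Big[\frac{e^{\lambda\Delta}-1}\lambda-\chi\Big]\ge0 .
$$
By (ii) and (5.7), we obtain
$$
N(b)-N(c)\le\Big(\frac1\theta-\frac\kappa d\Big)\Big[\frac{e^{\lambda\Delta}-1}\lambda-\chi\Big]<\frac34\Delta-\frac35\chi,
$$
because $1/\theta-\kappa/d\le1.7454-0.4925/0.4271<3/5$.

On the other hand, $D(1/M)\ge d>0.33$ forces $1/M<3/5$ by Lemma 2.1(1). Lemma 5.1(2) then gives $N(b)-N(c)>\frac34\Delta-\frac35\chi$, a contradiction. ∎

### 5.3. Return to the Lévy process

**Proposition 5.1.** *For every $X$ as in Section 2.1 and all $q,x>0$, the quantities in (3.6) satisfy*
$$
d\le D(1/M)\vee0.33,\qquad G\le g(1/M)\vee0.33\le\gamma^*-1 .
$$

*Proof.* By Proposition 4.1, it suffices to bound $d_\lambda$ and $G_\lambda$ for $\lambda\ge1/M$. Let $\xi$ have density $e^{u-x}/(1-e^{-x})$ on $[0,x]$. By (3.5), $h_\lambda$ is a constant multiple of
$$
\widetilde h(y):=\lambda\,\mathbb E[S_\lambda(y-\xi)] .
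$$
Here $\lambda S_\lambda(y)$ equals $k+e^{-\lambda y}$ for $y\ge0$ and $k+1-\lambda y$ for $y\le0$. Choose
$$
\ell:=\log\mathbb E\big[e^{\lambda(\xi\wedge c_\lambda)}\big],\qquad t:=\lambda\,\mathbb E[(\xi-c_\lambda)^+].
$$
Jensen's inequality and the bound $|S_\lambda'|\le1$ give
$$
\widetilde h(0)\le H_0+t,\qquad\widetilde h(c_\lambda)=H_c+t,\qquad\widetilde h(y)\le k+e^{\ell-\lambda y}+t\quad(y\ge c_\lambda).
$$
Therefore $(\lambda,\ell)\in\mathcal D$, $d_\lambda\le\widehat d$, $b_\lambda\ge\widehat b$, and
$$
G_\lambda\le\Theta(t):=\frac{(H_0-H_c)(H_b+t)}{(H_0+t)(H_c+t)}.
$$
Now let $t\ge0$ vary, and put $d_t:=(H_0-H_c)/(H_0+t)<0.4271$. Then
$$
(H_c+t)\frac{\Theta'(t)}{\Theta(t)}=\frac{d_t}{\Theta(t)}+d_t-2,
$$
which is negative whenever $\Theta(t)\ge0.33$. Hence $\Theta(t)\le\Theta(0)\vee0.33=\widehat G\vee0.33$. Lemmas 5.2 and 2.1(3) complete the proof. ∎

## 6. The sharp bounds

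**Theorem 6.1.** *Let $X$ be a spectrally positive Lévy process, not a subordinator, with finite positive mean. For all $q,r,\beta,x>0$,*
$$
v(x)\le\min\Big\{\gamma^*,\ \frac2{1+\sqrt\rho}\Big\}\max\{v_p(x),v_c(x)\}.
$$
*The supremum of $\mathcal R(x)$ over $r,\beta,x>0$ and Brownian motions with positive drift is $\gamma^*$. In particular, (1.1) holds.*

*Proof.* By (K2), we may assume $\rho<\beta<1$. The value $v(x)$ is convex in $\beta$, being a supremum of affine functions. It equals $v_p(x)$ at $\beta=\rho$ and $V(x)$ at $\beta=1$. Hence $v\le(1-\alpha)v_p+(\alpha/\beta)v_c$, and
$$
\mathcal R(x)\le1+\frac\alpha\beta(1-\beta)=1+\frac{(1-\rho/\beta)(1-\beta)}{1-\rho}\le\frac2{1+\sqrt\rho}.\tag{6.1}
$$
We next prove $\mathcal R(x)\le\gamma^*$.

(i) *The case $a^*=0$.* In this step, $\overline Z,m,h,c,d,b$ and $G$ refer to the discount rate $p$, and units are chosen so that $\Phi(p)=1$. Then $h(c)=V^{(p)}(x)\le V(x)$, and $\rho h(0)\le v_p(x)$ by (3.2). Use Proposition 3.1(2) and put $A:=1-\rho/\beta$.

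If $A\ge d$, Lemma 3.1 gives $v(x)\le(1+G)v_c(x)$. If $A<d$, then $\overline Z(b^*)=m/A$ shows that $b^*>b$, and
$$
v(x)=\rho\Big[h(0)+\frac A{1-A}h(b^*)\Big]\le\rho\Big[h(0)+\frac d{1-d}h(b)\Big]=(1+G)\rho h(0).\tag{6.2}
$$
In both cases $\mathcal R(x)\le1+G\le\gamma^*$, by Proposition 5.1.

(ii) *The case $a^*>0$.* We return to the discount rate $q$. Use Proposition 3.1(1) and put $A:=\alpha/\beta$. By (3.3), $\int f\,\mathrm d\nu=0$, so $b^*\ge c$. By (K3) and (3.4),
$$
1\le v'(0+)=\int Z\,\mathrm d\nu=\int S\,\mathrm d\nu\le\beta M(1-A\iota),\qquad\iota:=\frac{I(c)}M.\tag{6.3}
$$
If $A\ge d$, Lemma 3.1 and Proposition 5.1 give the claim. If $A(1-\beta)\le0.33$, it follows from (6.1). We show that one of these two conditions holds.

Suppose instead that $A<d$ and $\beta<1-0.33/A$. Then $d>0.33$, so $A<D(1/M)$ by Proposition 5.1. Lemma 2.1(1) and (6.3) give
$$
A<0.309+0.551\,(1-A\iota)\Big(1-\frac{0.33}A\Big).\tag{6.4}
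$$
Dropping $\iota$ yields $A^2-0.86A+0.18183<0$, and hence $A>0.37$.

To bound $\iota$, note that $Z\ge\max\{1,\,1+\overline Z-I(c)\}$ on $[0,c]$, and that $I(c)\le m$. Therefore
$$
c=\int_0^m\frac{\mathrm ds}{Z(\overline Z^{-1}(s))}\le I(c)+\log S(c).
$$
For $u\ge0$, we have $S(-u)-S(c-u)\le c$ and $S(c-u)\ge S(c)$. So (3.5) gives
$$
\frac{37}{63}<\frac d{1-d}\le\frac c{S(c)}\le\frac\iota{1-\iota}+\frac1e .
$$
Thus $\iota>0.179$ and $0.551(1-A\iota)<0.515$. Now (6.4) yields $A^2-0.824A+0.16995<0$. This is impossible, because the discriminant is negative.

(iii) *Sharpness.* For any $X$, (3.3) gives $v_p(x)\le v(x)\le\beta h(0)$ for all $\beta\in(\rho,1)$. Hence
$$
v_p(x)\le\rho h(0).\tag{6.5}
$$
Let $X$ be the Brownian motion (4.1) with $\lambda\in(0,1)$. Fix $x>0$, set $\beta:=\rho/(1-d)$, and let $r\downarrow0$. Then $v_c(x)=\rho h(0)\ge v_p(x)$. For small $r$ we have $\beta M<1$, so $a^*=0$ by (6.3).

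The Brownian scale functions are continuous in the discount rate. Proposition 3.1(2) therefore gives $b^*\to b$ and
$$
\frac{v(x)}\rho\longrightarrow h(0)+\frac d{1-d}h(b)=(1+G)h(0).
$$
So $\mathcal R(x)\to1+G$. As $x\downarrow0$, we have $h(y)/x\to e^{-\lambda y}/\lambda$ uniformly in $y\ge0$. By (5.1) and (5.2), $d\to D(\lambda)$ and $G\to g(\lambda)$. It remains to choose $\lambda$ maximizing $g$. ∎

The same estimates compare the two pure values.

**Theorem 6.2.** *Under the assumptions of Theorem 6.1,*
$$
\rho V(x)\le v_p(x)\le e^{2w}\rho V(x),\qquad e^{2w}=1.7453\ldots,
$$
*and the constants $1$ and $e^{2w}$ are the best possible over this class. In particular, $v_c\ge v_p$ for every such $X$ and every $x$ once $\beta\ge e^{2w}\rho$.*

*Proof.* The lower bound is (K2) at $\beta=\rho$. By (6.5), $v_p(x)\le\rho V(x)/(1-d)$. The upper bound then follows from Proposition 5.1 and Lemma 2.1(1).

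As $x\to\infty$, both $h(0)$ and $h(c)$ equal $x+O(1)$, so $d\to0$. Thus the constant $1$ is sharp. For the Brownian motion (4.1) with $\lambda=w$, (3.2) and (6.5) give $v_p(x)/(\rho V(x))\to1/(1-d)$ as $r\downarrow0$. This limit tends to $e^{\varphi(w)}=e^{2w}$ as $x\downarrow0$. ∎

## 7. Surplus processes with downward jumps

The problem of Section 2.2 makes sense for any Lévy process. In that generality, the elementary bound is already sharp.

**Proposition 7.1.** *For every Lévy process, $v\le2(v_p\vee v_c)$. For any fixed $q,r>0$, the constant $2$ is the best possible over $\beta>0$, $x\ge0$ and all Lévy processes, with downward jumps and a negative mean allowed.*

*Proof.* Deleting either payment stream from a strategy does not bring ruin forward. Hence $v\le v_p+v_c$.

For sharpness, let $x=0$ and let $X$ have unit drift. Give it upward jumps of size $n^2$ at rate $\beta/(\rho n^2)$, and downward jumps of size $n$ at rate $\beta^{-2}$. As $n\to\infty$, the uncontrolled process is ruined at its first downward jump with probability tending to one. Its expected discounted lifetime therefore tends to $a:=1/(q+\beta^{-2})$.

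Cumulative dividends never exceed the gross income received so far, which accrues at mean rate $1+\beta/\rho$. Hence
$$
\limsup_{n\to\infty}v_c(0)\le\beta a(1+\beta/\rho).
$$
Under a periodic strategy, income must wait for the next Poisson time and is lost if ruin comes first. Counting this loss only for the drift, we get
$$
\limsup_{n\to\infty}v_p(0)\le\frac{ar}{q+r+\beta^{-2}}+\beta a\le\beta a(1+r\beta).
$$
Now pay the drift continuously, and liquidate at the first Poisson time after the first upward jump. The continuous payments contribute $\beta a+o(1)$. The liquidation contributes at least
$$
\frac{\beta a+o(1)}{\rho n^2}\big(\rho n^2-O(n)\big)=\beta a+o(1).
$$
So $\liminf_nv(0)\ge2\beta a$. Letting $\beta\downarrow0$ completes the proof. ∎

## 8. Numerical results

The Brownian motion (4.1), with variance parameter $\sigma^2$, has $\mu^2/(q\sigma^2)=(1-\lambda)^2/(2\lambda)$. The table gives rounded values of the limiting ratio $1+g(\lambda)$ from step (iii) of the proof of Theorem 6.1.

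| $\lambda$ | 0.05 | 0.10 | 0.20 | 0.25 | 0.40 | 0.60 |
|---|---|---|---|---|---|---|
| $\mu^2/(q\sigma^2)$ | 9.025 | 4.050 | 1.600 | 1.125 | 0.450 | 0.133 |
| $1+g(\lambda)$ | 1.229 | 1.300 | 1.331 | 1.324 | 1.273 | 1.180 |

Numerically, the maximum occurs near $\lambda=0.19$, and $1/\gamma^*\approx0.751$. A gain of this size requires infrequent periodic opportunities. For $q=0.05$ and $r=4$, the second bound in Theorem 6.1 keeps the gain below $0.32\%$ for every admissible $X$ and all $\beta$ and $x$.

## Appendix A. Proof of Lemma 2.1

(1) We have
$$
\varphi'(\lambda)=-\frac{2(1+\lambda+\log\lambda)}{(1+\lambda)^2},\qquad\varphi''(\lambda)=-\frac{2(1-\lambda+\varphi(\lambda))}{\lambda(1+\lambda)^2}<0 .
$$
So $\varphi$ and $D$ are concave and are maximal at $w$, where $\varphi(w)=2w=0.55692\ldots$. Also $D(0.6)=0.318\ldots$. The linear bound follows from the tangent at $1/6$, where $D=0.40066\ldots$ and $D'=0.5504\ldots$.

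(2) Write
$$
\Sigma(\lambda):=\lambda(\varphi'+e^\varphi)=\frac{\varphi-2\lambda}{1+\lambda}+\lambda e^\varphi .
$$
If $\varphi$ is replaced by a constant in the last expression, the result is convex in $\lambda$ and increasing in the constant. On $[1/8,0.3]$ use the constant $0.557$; both endpoint values are below $0.4912$. On $(0,1/8]$ use the constant $0.47>\varphi(1/8)$; the same endpoint bound holds.

For $\lambda\ge0.3$, use
$$
(1+\lambda)\Sigma'=(1-\lambda)(\varphi'+e^\varphi)+\varphi e^\varphi-2 .
$$
At $\lambda=1/3$ the right side equals $-0.0699\ldots$, and $\Sigma(1/3)=0.4893\ldots$. Both $\varphi$ and $\varphi'$ decrease on $[0.3,1)$. Hence $\Sigma'<0$ on $[1/3,1)$ and $\Sigma'>-0.07$ on $[0.3,1/3]$. So $\Sigma\le0.4894+0.07/30<\kappa$ on $[0.3,1)$.

(3) At $\lambda=1/5$, equation (1.2) reads
$$
g^5(g+0.96)=(1-5^{-1/3})^6=0.00512\ldots.
$$
The left side equals $0.00504\ldots$ at $g=0.33$. Hence $g(1/5)>0.33$.

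Put $u:=\lambda/(1+\lambda)$. The inequality $g(\lambda)<1/3$ is equivalent to
$$
\tfrac13(4-3\lambda^2)^u>D(\lambda).
$$
For $\lambda\ge3/5$ this follows from (1). On $[1/4,2/5]$ the left side is at least $3.52^{1/5}/3>0.428$. On $[2/5,3/5]$ it is at least $2.92^{2/7}/3>0.45$. Both bounds exceed $\max D$.

For $\lambda\le1/4$, it suffices to show that
$$
Q(u):=\frac13\Big(\frac{61}{16}\Big)^u+\Big(\frac u{1-u}\Big)^{2u}>1 .
$$
Both terms are log-convex, so $Q$ is convex. Direct evaluation gives
$$
Q(0.15)>1.0017,\qquad Q'(0.15)<0,\qquad Q(1/6)>1.0014,\qquad0<Q'(1/6)<0.079 .
$$
The tangent at $0.15$ settles $u\le0.15$. For $u\ge0.15$, the tangent at $1/6$ gives $Q(u)>1.0014-0.079/60>1$. ∎

## Appendix B. Proof of Lemma 5.1

(1) Put $s:=1/\lambda$. By (4.2), the equation $\overline Z(c)=m$ is
$$
\Psi(s,c):=e^c+s^2(1-e^{-c/s})=M+ms .
$$
Its solution $c(s)$ is increasing, because $\partial_\lambda\overline Z>0$. With $t:=c/s$, we have $\Psi_c=e^c+se^{-t}>0$ and
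$$
\Psi_{cc}=e^c-e^{-t},\qquad\Psi_{sc}=(1+t)e^{-t},\qquad\Psi_{ss}=2-(2+2t+t^2)e^{-t}.
$$
All three are nonnegative. Differentiating the equation twice therefore gives $c''(s)\le0$. It follows that $\lambda\mapsto\lambda c(1/\lambda)$ is concave, so its derivative $N(c)$ is largest at $\lambda=1/M$.

At that point $m=s-1$, and (5.1) gives $e^c=s^2e^{-t}$ and $t=\varphi(\lambda)$. Using $\Psi_s=2s(1-e^{-t})-ce^{-t}$, we find
$$
N(c)=c-s\,\frac{m-\Psi_s}{\Psi_c}=\frac{c-2}{1+\lambda}+e^{t}=\varphi'(\lambda)+e^{\varphi(\lambda)}\le\kappa M,
$$
by Lemma 2.1(2). Integrating the bound $N(c)\le\kappa M$ from $1/M$ to $\lambda$ gives the second claim.

(2) Let $y\ge c$, and put $t:=\lambda y$, $P:=\partial_\lambda\overline Z$ and $\omega(t):=1-(1+t)e^{-t}$. By (3.4), $P'=P+\omega(t)/\lambda^2$ and $Z'=Z-e^{-t}$. Hence
$$
N'(y)=1-\frac{\omega(t)}{\lambda Z}-\frac{e^{-t}}Z\cdot\frac{\lambda P}Z.\tag{B.1}
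$$

To bound the second term, apply (1) with $M$ replaced by $1+\overline Z(y)\ge M$. The barrier $c$ is then replaced by $y$, and $k$ by $\lambda Z(y)-e^{-t}\ge0$. Since $\varphi<0.557$ and $\kappa<1/2$, we get
$$
\lambda Z(y)-e^{-t}\ge2(t-0.557)^+ .
$$
The function $4\omega(t)-e^{-t}$ is negative at $t=0.557$, and its derivative $(1+4t)e^{-t}$ lies in $(0,2)$ for $t\geq 0$. It is therefore at most $2(t-0.557)^+$. This proves $\omega(t)\le\lambda Z/4$.

For the last term, (4.2) gives $P\le e^y/(1+\lambda)$, so $\lambda P\le Z$. Since $\lambda M\ge1$, we have $S=M-I\ge Me^{-t}$. Since $f\ge0$ and $Z'\le Z$, we have $(f/Z)'\ge1-f/Z=S/Z$. Substituting these bounds in (B.1) gives
$$
N'\ge\frac34-\frac1M\Big(\frac fZ\Big)' .
$$
Integrating from $c$, where $f$ vanishes, completes the proof. ∎
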